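# Variance Reduction beyond $\sqrt M/\varepsilon$ for Finite-Sum Variational Inequalities in Non-Euclidean Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods solve a monotone variational inequality with $M$ components, each $L$-Lipschitz, in $\tilde{\mathcal O}(M+\sqrt M L/\varepsilon)$ oracle calls. Euclidean lower bounds have made this rate the accepted benchmark in other geometries as well. We show that on the simplex it can be improved by a polynomial factor whenever the components are monotone. Our method supports batching and makes $\tilde{\mathcal O}(M+(ML/\varepsilon)^{2/3}+L/\varepsilon)$ calls. It needs no linearity, saddle point structure or higher smoothness. For $M\ge\sqrt{L/\varepsilon}$ we prove a lower bound for all randomized methods that matches up to logarithms. For smaller $M$, the whole sum is solved at the cost of Mirror Prox on a single operator.

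## 1 Introduction

Let $\mathcal X$ be the probability simplex in $\mathbb R^n$, $n\ge2$, with the $\ell_1$ norm. We study the variational inequality (VI)
$$\text{find } x^*\in\mathcal X \text{ with } \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0 \text{ for all } x\in\mathcal X, \tag{1}$$
where $g$ is a known convex function and
$$F=\frac1M\sum_{m=1}^M F_m. \tag{2}$$
One oracle call returns $F_m(x)$ for a chosen $m$ and $x\in\mathcal X$. We write $\kappa=L/\varepsilon$, where $L$ is the Lipschitz constant of the components and $\varepsilon$ is the accuracy. Tildes hide powers of $\ln(nM\kappa)$.

**Application of variational inequalities.** Problem (1)+(2) covers zero-sum games with payoffs averaged over data, convex-concave empirical risks under $\ell_1$ constraints, and monotone equilibrium models averaged over scenarios. In these examples each data point or scenario contributes a monotone operator.

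**Our contribution and related works.** Mirror Prox [1] solves (1) with $\tilde{\mathcal O}(\kappa)$ evaluations of the full operator. Variance reduction lowered the total cost to $\tilde{\mathcal O}(M+\sqrt M\kappa)$ [2,3]. Pichugin, Pechin, Beznosikov, Novitskii and Gasnikov [4], whose work is our starting point, retained this cost for batches of size up to $\sqrt M$. The lower bounds that support this rate [5,6] are Euclidean, so they do not decide whether it is optimal on the simplex.

For a single bilinear game, Karmarkar, O'Carroll and Sidford [7] showed that $\tilde{\mathcal O}(\kappa^{2/3})$ matrix-vector products suffice, and this is optimal [8,9]. Their method learns the payoff matrix while it solves the game. A general monotone operator has no such matrix: its Jacobian may change abruptly from point to point.

We prove that arbitrary monotone Lipschitz components nevertheless admit the complexity
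$$\tilde{\mathcal O}\big(M+(M\kappa)^{2/3}+\kappa\big). \tag{3}$$
This improves on $M+\sqrt M\kappa$ throughout the range $1\ll M\ll\kappa^2$. For example, at $M=\sqrt\kappa$ the cost falls from $\kappa^{5/4}$ to $\kappa$.

We also prove that (3) is optimal up to logarithms for $M\ge\sqrt\kappa$. For $M<\sqrt\kappa$ we do not prove a matching lower bound. There (3) equals $\tilde{\mathcal O}(\kappa)$, so a polynomial improvement would also improve Mirror Prox for one operator.

**Table 1.** Oracle calls needed for accuracy $\varepsilon$. Here $b$ is the batch parameter.

| Reference | Complexity | Scope |
|---|---|---|
| Nemirovski [1] | $\tilde{\mathcal O}(M\kappa)$ | $F$ monotone |
| Alacaoglu & Malitsky [3] | $\tilde{\mathcal O}(M+\sqrt{bM}\kappa)$ | $F$ monotone |
| Pichugin et al. [4] | $\tilde{\mathcal O}(M+\sqrt M\kappa)$ | $F$ monotone, $b\le\sqrt M$ |
| Karmarkar et al. [7] | $\tilde{\mathcal O}(M\kappa^{2/3})$ | bilinear games |
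| **Corollary 1** | $\tilde{\mathcal O}(M+(M\kappa)^{2/3}+b\kappa)$ | all $F_m$ monotone |
| Han et al. [5] | $\Omega(M+\sqrt M\kappa)$ | Euclidean, mean-square Lipschitz |
| Wu & Fang [9] | $\tilde\Omega(\kappa^{2/3})$ | $M=1$ |
| **Theorem 2** | $\tilde\Omega(M+(M\kappa)^{2/3})$ | all $F_m$ monotone, any randomized method |

The upper bound rests on two consequences of monotonicity. First, along a trajectory with small regret the components are close, on average, to linear maps (Lemma 2). These maps can be learned and used as control variates.

The remaining error is small only in mean, and its variance may be large. The second consequence repairs this: a few earlier values of $F_m$ predict the size of its error at a new point, without calling $F_m$ there (Lemma 5). The batch is drawn according to these predictions.

Our results concern oracle calls. The method stores an $n\times n$ matrix for each component, and we claim no improvement in arithmetic cost.

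## 2 Main part

The vertices of $\mathcal X$ are $\delta_1,\dots,\delta_n$, and its center is $x_0$. Products, quotients and functions of vectors are taken coordinatewise. The symbol $\operatorname{avg}$ denotes a uniform average, and $C$ is an absolute constant that may change between occurrences. We use
$$V(x,y)=\sum_i x_i\ln\frac{x_i}{y_i},\qquad H(x,y)=\|\sqrt x-\sqrt y\|_2,$$
$$|a|_q^2=\sum_iq_ia_i^2,\qquad P_xa=a-\langle a,x\rangle\mathbf 1 .$$
Note that $|P_xa|_x=\min_t|a-t\mathbf 1|_x$. Other elementary facts are collected in Appendix A.

**Assumption 1.** The function $g$ is proper, convex and lower semicontinuous. Its domain lies in $\mathcal X$ and contains a point with positive coordinates.

**Assumption 2.** For all $m$ and $x,y\in\mathcal X$,
$$D_m(x,y):=\langle F_m(x)-F_m(y),x-y\rangle\ge0 .$$

**Assumption 3.** For all $m$ and $x,y\in\mathcal X$, we have $\|F_m(x)-F_m(y)\|_\infty\le L\|x-y\|_1$.

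Assumption 3 is Assumption 3b of [4] for the $\ell_1$ norm. Assumption 2 is stronger than its counterpart in [4], which concerns only the average. Accuracy is measured by
$$\operatorname{Gap}(z)=\sup_{u\in\operatorname{dom}g}\big[\langle F(u),z-u\rangle+g(z)-g(u)\big]. \tag{4}$$

We begin by normalizing the problem. After $M$ calls at $x_0$, replace $F_m(x)$ by $P_x(F_m(x)-F_m(x_0))/(4L)$, and replace $g$ by $(g+\langle F(x_0),\cdot\rangle)/(4L)$. This preserves monotonicity and divides the gap by $4L$. Through Theorem 1 we may therefore assume
$$\|F_m(x)-F_m(y)\|_\infty\le\|x-y\|_1,\quad \|F_m(x)\|_\infty\le1,\quad \langle F_m(x),x\rangle=0,\quad F_m(x_0)=0. \tag{5}$$

**Definition 1.** Let $x^{[r]}=\frac1r\sum_{j=1}^r\delta_{i_j}$, where $i_1,\dots,i_r$ are independent with distribution $x$. Fix a power of four $R$ and a number $0<\theta\le1/(4R)$. Put $\nu=R^{-1/2}$ and $\mathcal R=\{1,4,16,\dots,R\}$.

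The random point $\hat x$ equals $x^{[r]}$ with probability $\theta r$ for each $r\in\mathcal R$, and equals $x$ otherwise. Set
$$G_m(x)=\mathbb EF_m(\hat x),\qquad \hat D_m(x,y)=\mathbb ED_m(\hat x,\hat y),$$
with $\hat x,\hat y$ independent. An unbiased estimate of $G_m(x)$ is
$$\hat F_m(x)=F_m(x)+\sum_{r\in\mathcal R}\theta r\big(F_m(x^{[r]})-F_m(x)\big).$$

This estimate is a convex combination of values of $F_m$, so $\|\hat F_m(x)\|_\infty\le1$. Dropping the index $m$ from $G_m$, $D_m$ or $\hat D_m$ means averaging over $m$.

### 2.1 Algorithm

There are $S\ge2$ epochs of $K$ steps, where $S$ and $K$ are powers of two. Put
$$N=KS,\quad J_0=\{0\},\quad J_s=\{(s-1)K+1,\dots,sK\},\quad U_s=J_{s-1}\cup J_s .$$

The proximal step is attracted to all earlier auxiliary points $z_l$:
$$\operatorname{prox}_k(a)=\arg\min_x\Big\{\langle a,x\rangle+\eta g(x)+\sum_{l=0}^{k-1}\gamma_{kl}V(x,z_l)\Big\}. \tag{6}$$
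Here $\gamma_{k0}=1/k$, and $\gamma_{kl}=\frac1{(k-l)(k-l+1)}$ for $l\ge1$. Thus $\sum_{l<k}\gamma_{kl}=1$, and $\sum_{k>l}\gamma_{kl}\le1$ for $l\ge1$.

During epoch $s$, component $m$ has an affine model $T_m$. A *probe of size $r$* for this component is a pair $(y,y')$, where $y=x_l$ with $l$ uniform in $J_{s-1}$ and $y'=y^{[r]}$. We store $F_m(y)$ and $F_m(y')$. The value of the probe at $x$ is
$$\psi(x)=\langle F_m(y')-T_m(x),y'-x\rangle-\langle F_m(y)-T_m(x),y-x\rangle, \tag{7}$$
and computing it needs no further calls.

A *probe set* consists of $Q$ independent probes of each size $r\in\mathcal R$. Let $\Psi_{m,r}(x)$ be the $(Q/5)$-th largest value among the probes of size $r$. In the first epoch we set $\Psi_{m,r}=0$. For $k\in J_s$ define
$$h_k=\sum_i\max_{\substack{l,l'\in U_s\\ l,l'\le k}}\big(\sqrt{x_{l,i}}-\sqrt{x_{l',i}}\big)^2,\qquad \rho_{m,k}=1+\frac{h_k}\nu+\max_{r\in\mathcal R}r\,\Psi_{m,r}(x_k)_+ . \tag{8}$$

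**Algorithm 1. Optimistic Method with Learned Models and Adaptive Batching**

1. **Parameters:** $\eta,\theta,R,K,S,Q$ and a batch parameter $b\ge1$.
2. **Initialization:** $z_0=x_0$, $\Delta_0=0$, $q_1=0$, and $B_m=0\in\mathbb R^{n\times n}$ for all $m$.
3. **For** $s=1,\dots,S$ perform lines 4–6.
4. Draw $l$ uniformly from $J_{s-1}$ and put $w=x_l$. Set $T_m(x)=F_m(w)+B_m(x-w)$ and $T=\operatorname{avg}_mT_m$. If $s\ge2$, draw an independent probe set for every $m$.
5. **For** $k\in J_s$, in increasing order:
   - Compute $x_k=\operatorname{prox}_k(\Delta_{k-1})$ and the rates (8).
   - Independently for each $m$, put $\operatorname{Poisson}(b\rho_{m,k}/M)$ copies of $m$ into the batch.
   - For each batch element $j$, with component $m$, compute with fresh randomness $a_j=\frac{\eta}{b\rho_{m,k}}P_{x_k}\big(\hat F_m(x_k)-T_m(x_k)\big)$.
   - Set $\Delta_k=\eta P_{x_k}T(x_k)+\sum_j(a_j-a_j^2)$ and $z_k=\operatorname{prox}_k(\Delta_k)$.
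   - If $s\ge2$, redraw the probe set of every component in the batch.
6. **If** $s\ge2$, update the matrices:
   - Put $\bar x_s=\operatorname{avg}_{k\in U_s}x_k$. Keep $q_{s,i}=q_{s-1,i}$ if $q_{s-1,i}/2\le\bar x_{s,i}\le2q_{s-1,i}$, and otherwise set $q_{s,i}=\bar x_{s,i}$.
   - Draw $k,l$ independently and uniformly from $U_s$. For every $m$, put $e=F_m(x_k)-F_m(x_l)-B_m(x_k-x_l)$ and
   $$B_m\leftarrow\operatorname{clip}\Big(B_m+\frac{e}{|e|_{q_s}}\Big(\frac{x_k-x_l}{q_s}\Big)^{\!\top}\Big). \tag{9}$$
   Here $\operatorname{clip}$ truncates the entries to $[-3,3]$, and $0/0=0$.
7. **Output** $x_{\rm out}=\frac1N\sum_{k=1}^Nx_k$.

Several ingredients have precedents. The optimistic step goes back to Popov [10]. The weights in (6) apply the negative momentum of [3,4] on all time scales, and regularization towards several past points is also used in [7]. Affine control variates appear in [11]. Learning a matrix in local norms is the central idea of [7]. The correction $-a_j^2$ is a familiar device from online learning [12].

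### 2.2 Analysis

Let $\Lambda\ge\ln(2nN)$, and let $c_0$ be a sufficiently small absolute constant. Throughout this subsection,
$$\theta\le\frac{\nu^2}4,\quad S\nu\ge1,\quad \eta=\frac1{\theta N}\le\frac{c_0}\Lambda,\quad \frac{\eta^2N\nu^2}{b}\le\frac{c_0}{\Lambda^3},\quad Q=150\lceil\Lambda\rceil. \tag{10}$$
In particular, $|\mathcal R|\le1+\log_2S\le\min\{S,2\Lambda\}$. The first two lemmas concern a single component.

**Lemma 1.** For all $x\in\mathcal X$ and $r\ge1$,
$$\mathbb E\langle F_m(x^{[r]}),x^{[r]}-x\rangle\le\frac4r,\qquad \mathbb E\big|P_x(\hat F_m(x)-F_m(x))\big|_x^2\le C\theta .$$

*Proof.* By symmetry, the first expectation equals $\mathbb E\langle F_m(x^{[r]}),\delta_{i_1}-x\rangle$. Replacing $i_1$ inside $F_m$ by an independent copy makes this expectation zero, and changes $F_m$ by at most $2/r$ in $\ell_\infty$. This proves the first bound.

Let $a=P_x(\mathbb EF_m(x^{[r]})-F_m(x))$. Since $\|a\|_\infty\le4$ and $\langle a,x\rangle=0$, the point $y=x+xa/4$ lies in $\mathcal X$. Also $\|x-y\|_1\le|a|_x/4$. Monotonicity gives
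$$0\le\mathbb ED_m(x^{[r]},y)\le\frac4r+\langle\mathbb EF_m(x^{[r]})-F_m(y),x-y\rangle\le\frac4r-\frac{|a|_x^2}4+\frac{|a|_x^2}{16}.$$
So $|a|_x^2\le C/r$. By the Efron–Stein inequality, each coordinate of $F_m(x^{[r]})$ has variance at most $2/r$. Hence
$$\mathbb E|P_x(F_m(x^{[r]})-F_m(x))|_x^2\le C/r .$$
By Minkowski's inequality, the second expectation in the lemma is at most $C(\sum_r\theta\sqrt r)^2\le C\theta^2R\le C\theta$. ∎

The first bound yields $\mathbb E\langle F(\hat x),\hat x-x\rangle\le C\Lambda\theta$. Together with $\mathbb E\hat x=x$ and monotonicity, this gives
$$\begin{aligned}\hat D(x,y)&\le\langle G(x)-G(y),x-y\rangle+C\Lambda\theta,\\ \langle F(u),x-u\rangle&\le\langle G(x),x-u\rangle+C\Lambda\theta .\end{aligned} \tag{11}$$
Since $\hat x$ is left unperturbed with probability at least $1/2$, we also have
$$\hat D_m(y,x)\ge\frac14D_m(y,x)+\frac\theta2\sum_{r\in\mathcal R}r\,\mathbb ED_m(y^{[r]},x). \tag{12}$$

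The next lemma says that a monotone operator is nearly linear on any set where its monotonicity inequality is nearly tight.

**Lemma 2.** Let $y_1,\dots,y_p\in\mathcal X$ have mean $y$. There is a matrix $A$ with entries in $[-3,3]$ such that
$$\operatorname{avg}_k|F_m(y_k)-Ay_k|_y\le C\sqrt\Lambda\Big(\nu+\frac1\nu\operatorname{avg}_{k,l}D_m(y_k,y_l)\Big).$$

*Proof.* Write $Y=y^{[R]}$, with samples $i_1,\dots,i_R$. Let $\mathbb E^i$ denote expectation with $i_1$ fixed to $i$. Define row $i$ of $A$ as
$$-R\big(\mathbb E^iF_m(Y)-\mathbb EF_m(Y)\big)-\mathbb EF_m(Y).$$
By (5), its entries lie in $[-3,3]$.

Fix $x\in\mathcal X$. Again by (5),
$$f:=D_m(Y,x)=-\langle F_m(Y),x\rangle-\langle F_m(x),Y\rangle\in[0,2].$$
Put $\mu=\mathbb Ef$ and $c_i=R(\mathbb E^if-\mu)$. Then $\|c\|_\infty\le4$ and $\langle c,y\rangle=0$. Substituting $\mathbb E^iY=y+(\delta_i-y)/R$ gives the identity
$$F_m(x)-Ax=-c-\mu\mathbf 1 .$$

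We bound $c$ by the argument behind the level-one inequality of Boolean analysis [13]. The sum $Z=\sum_jc_{i_j}$ satisfies $\mathbb E[fZ]=|c|_y^2$. Take $t=\ln(8R^2)\le C\Lambda$. By Bernstein's inequality, $Z\le\sqrt{2tR}\,|c|_y+3t$ except with probability $e^{-t}$. Since $0\le f\le2$ and $Z\le4R$,
$$|c|_y^2\le\mu\big(\sqrt{2tR}\,|c|_y+3t\big)+1/R .$$
Solving this inequality and using $2\sqrt\mu\le\nu+\mu/\nu$, we obtain
$$|F_m(x)-Ax|_y\le C\sqrt\Lambda\,(\nu+\mu/\nu).$$
Finally, by Lemma 1, the average of $\mu$ over $x=y_1,\dots,y_p$ is
$$\mathbb E\langle F_m(Y),Y-y\rangle+\operatorname{avg}_k\langle F_m(y_k),y_k-y\rangle\le4\nu^2+\tfrac12\operatorname{avg}_{k,l}D_m(y_k,y_l).\qquad∎$$

We now turn to the trajectory. For a real sequence $a=(a_k)$, let $W(a)$ be the maximum of $\sum_j(a_{k_{j+1}}-a_{k_j})^2$ over increasing sequences of indices. Define
$$\mathcal W=\sum_iW\big(\sqrt{x_{0,i}},\dots,\sqrt{x_{N,i}}\big),\qquad \bar D=\max_{1\le\lambda\le N}\frac1{N\lambda}\,\mathbb E\!\!\sum_{\substack{1\le k,l\le N\\|k-l|\le\lambda}}\!\!\hat D(x_k,x_l),$$
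where $\lambda$ is an integer. Treating odd and even $s$ separately gives $\sum_sh_{sK}\le2\mathcal W$.

The noise of step $k$ is measured by $v_k=\sum_j|a_j|_{x_k}^2$. Put
$$\mathcal B=\Lambda^2+\sum_{k=1}^N\mathbb Ev_k<\infty .$$

**Lemma 3.** We have
$$\mathbb E\operatorname{Gap}(x_{\rm out})\le C\theta\mathcal B,\qquad \mathbb E\mathcal W\le C\Lambda\mathcal B,\qquad \bar D\le C\Lambda\theta\mathcal B .$$

*Proof.* **Step 1: noise.** Let $\mathbb E_k$ condition on everything that precedes the batch of step $k$. Put
$$\xi_k=\Delta_k-\eta P_{x_k}G(x_k)=\sum_ja_j-\mathbb E_k\sum_ja_j-\sum_ja_j^2 .$$
Since $\|T_m(x)\|_\infty\le7$, a batch element with component $m$ has $\|a_j\|_\infty\le16\eta/(b\rho_{m,k})\le1/2$. Hence $\mathbb E_k\sum_ja_{j,i}^2\le8\eta\le1/4$. Lemma 10 and the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$ now give
$$\mathbb E_ke^{\xi_{k,i}}\le1,\qquad \langle\xi_k,x_k\rangle=-v_k,\qquad \mathbb E_k|\xi_k|_{x_k}^2\le3\mathbb E_kv_k . \tag{13}$$

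Let $\zeta_k=\Delta_k-\eta F(x_k)$. Then $\zeta_0=0$, and $\zeta_k=\xi_k+\eta P_{x_k}(G-F)(x_k)$ for $k\ge1$. Lemma 1 and $N\eta^2\theta=\eta$ imply
$$\sum_k\mathbb E|\zeta_k|_{x_k}^2\le C\mathcal B .$$

Let $Y_k$ be the sum of the weights $1/(b\rho_{m,k})$ over the batch. Then $\|\zeta_k\|_\infty\le C\eta(1+Y_k)$, and $\mathbb Ee^{Y_k}\le e^{e-1}$ by Lemma 10. Put $\tau_k=(Y_k-\ln N)_+$ and $\tau_0=0$. It follows that
$$\|\zeta_k\|_\infty\le C\eta\Lambda+C\tau_k,\qquad \mathbb E\tau_k\le C/N .$$

**Step 2: one iteration.** Define
$$\mathcal E_k=\sum_{l<k}\gamma_{kl}V(x_k,z_l)+\tfrac12V(z_k,x_k),\qquad \mathcal E=\sum_k\mathcal E_k .$$
We have $H^2(x_k,x_l)\le2V(x_k,z_l)+2V(z_l,x_l)$ and $(k-l)^{-2}\le2\gamma_{kl}$. Therefore
$$\sum_{0\le l<k\le N}\frac{H^2(x_k,x_l)}{(k-l)^2}\le8\mathcal E . \tag{14}$$

Write $\Delta_k-\Delta_{k-1}=\eta(F(x_k)-F(x_{k-1}))+\zeta_k-\zeta_{k-1}$. Lemma 7, Young's inequality and $\eta\Lambda\le c_0$ give
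$$\langle\Delta_k-\Delta_{k-1},x_k-z_k\rangle+v_k\le\tfrac12V(z_k,x_k)+\beta_k,$$
where
$$\beta_k=v_k+C\big(|\zeta_k|^2_{x_k}+|\zeta_{k-1}|^2_{x_{k-1}}+\tau_k+\tau_{k-1}+\eta\Lambda H^2(x_k,x_{k-1})\big).$$
Each $\beta_k$ is integrable. By Step 1 and (14), $\sum_k\mathbb E\beta_k\le C\mathcal B+\frac12\mathbb E\mathcal E$.

Apply Lemma 8 to $z_k$ with comparator $u\in\operatorname{dom}g$, and to $x_k$ with comparator $z_k$. Add the two inequalities and use (13). With $r_k(u)=\langle G(x_k),x_k-u\rangle+g(x_k)-g(u)$, the result is
$$\eta r_k(u)+\mathcal E_k\le\sum_{l<k}\gamma_{kl}V(u,z_l)-V(u,z_k)+\langle\xi_k,u\rangle+\beta_k .$$

Sum this over an interval $I\subseteq\{1,\dots,N\}$ with first element $t+1$. The terms $V(u,z_l)$ with $l\in I$ receive nonpositive coefficients. Put
$$\Gamma_{I,l}=\sum_{k\in I}\gamma_{kl},\qquad Z_I=\ln\Big\langle z_t,\exp\sum_{k\in I}\xi_k\Big\rangle .$$
Lemma 7 gives $\sum_{k\in I}\langle\xi_k,u\rangle\le V(u,z_t)+Z_I$. By (13) and Jensen's inequality, $\mathbb EZ_I\le0$. Since $\Gamma_{I,t}\ge1/2$, we obtain, simultaneously for all $u\in\operatorname{dom}g$,
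$$\sum_{k\in I}(\eta r_k(u)+\mathcal E_k)\le3\sum_{l\le t}\Gamma_{I,l}V(u,z_l)+Z_I+\sum_{k\in I}\beta_k . \tag{15}$$

**Step 3: the whole run.** Take $I=\{1,\dots,N\}$. Then $\Gamma_{I,0}\le\Lambda$ and $V(u,z_0)\le\ln n$. Use (11) and convexity of $g$, take the supremum over $u$, and then take expectations:
$$\theta^{-1}\mathbb E\operatorname{Gap}(x_{\rm out})+\mathbb E\mathcal E\le C\Lambda^2+\sum_k\mathbb E\beta_k .$$
The gap is nonnegative, so $\mathbb E\mathcal E$ is finite. Absorbing $\frac12\mathbb E\mathcal E$ proves the first claim, together with $\mathbb E\mathcal E\le C\mathcal B$ and $\sum_k\mathbb E\beta_k\le C\mathcal B$. The second claim follows from (14) and Lemma 9.

**Step 4: windows.** Fix $\lambda$ and put $p=2\lambda$. Consider the windows
$$I=\{t+1,\dots,t+p\}\cap\{1,\dots,N\},\qquad 1-p\le t<N .$$
Each index lies in $p$ windows. Two indices at distance at most $\lambda$ share at least $\lambda$ windows. We claim that, for $l<k$,
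$$\sum_{I\ni k,\ \min I>l}\Gamma_{I,l}\le6\Lambda p^2\gamma_{kl}. \tag{16}$$

For $l=0$, each term is at most $\Lambda$, and is at most $2p/k$ when $k>2p$. So each term is at most $2p\Lambda/k$, which suffices.

For $l\ge1$, put $d=k-l$. The windows in (16) have distinct values $j=\min I-l\ge1$, with $d-p<j\le d$, and $\Gamma_{I,l}\le\frac p{j(j+p)}$. If $d\le2p$, the sum is at most $\Lambda$, while $\gamma_{kl}\ge1/(6p^2)$. If $d>2p$, each term is at most $2p\gamma_{kl}$. This proves (16).

Now sum (15) over all windows $I$ and all comparators $u=x_{k'}$ with $k'\in I$. The terms with $g$ cancel, and by (11),
$$\sum_{k,k'\in I}r_k(x_{k'})\ge\frac12\sum_{k,k'\in I}\big(\hat D(x_k,x_{k'})-C\Lambda\theta\big).$$
Using $\hat D\ge0$ and (16), we get
$$\frac{\eta\lambda}2\,\mathbb E\!\!\sum_{|k-k'|\le\lambda}\!\!\hat D(x_k,x_{k'})\le Cp^2\Big(\Lambda\mathbb E\mathcal E+\sum_k\mathbb E\beta_k+\eta N\Lambda\theta\Big)\le C\lambda^2\Lambda\mathcal B .$$
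Since $\eta N=1/\theta$, this is the third claim. ∎

Next we show that the learned models are accurate in mean. Let
$$\alpha_{m,k}=\big|P_{x_k}(F_m(x_k)-T_m(x_k))\big|_{x_k},\qquad \bar\alpha=\frac1{NM}\sum_{k>K}\sum_m\mathbb E\alpha_{m,k}.$$

**Lemma 4.** We have
$$\bar\alpha\le C\Lambda^{3/2}\Big(\nu+\frac{\bar D}\nu\Big)+\frac{C\Lambda(1+\mathbb E\mathcal W)}S .$$

*Proof.* Fix $m$. Throughout, $s\ge2$, and $B^s$ is the matrix $B_m$ used during epoch $s$. Define the convex loss
$$\ell_s(B)=\operatorname{avg}_{k,l\in U_s}|F_m(x_k)-F_m(x_l)-B(x_k-x_l)|_{q_s}.$$
Note that $\bar x_s/2\le q_s\le2\bar x_s$.

**Step 1: reduction to the loss.** Put $y_k=F_m(x_k)-B^sx_k$. For $k,l\in U_s$ we have
$$\|y_k-y_l\|_\infty\le4\|x_k-x_l\|_1\le8\sqrt{h_{sK}} .$$
Any two points in the convex hull of the iterates of $U_s$ satisfy $H^2\le h_{sK}$. By Lemma 7, changing the weights from one such point to another changes the weighted norm of $y_k-y_l$ by at most $8h_{sK}$.

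Let $w=x_{l_0}$ and $x'=\operatorname{avg}_{l\in J_{s-1}}x_l$. For $k\in J_s$,
$$\alpha_{m,k}\le\operatorname{avg}_{l\in J_{s-1}}\big(|y_k-y_l|_{x'}+|y_l-y_{l_0}|_{x'}\big)+8h_{sK}.$$
The matrix $B^s$ and the iterates of $J_{s-1}$ are fixed before $l_0$ is drawn. In expectation, the second term can therefore be averaged over $l_0\in J_{s-1}$. Changing the weights from $x'$ to $\bar x_s$ gives
$$\mathbb E\operatorname{avg}_{k\in J_s}\alpha_{m,k}\le C\,\mathbb E\big[\ell_s(B^s)+h_{sK}\big]. \tag{17}$$

**Step 2: comparators.** For each coordinate $i$, divide $\{2,\dots,S\}$ into maximal intervals on which $q_{s,i}$ is constant. Divide each of them into at most $C\Lambda$ dyadic intervals, called the *pieces* of $i$. Let $\Sigma$ be the sum, over all $i$ and all pieces of $i$, of the value of $q_{s,i}$ on the piece.

When a weight changes from $q$ to $q'$, both are values of $\bar x_{s,i}$, and they differ by a factor greater than two. Hence $q'\le12(\sqrt q-\sqrt{q'})^2$. Moreover, $H^2(\bar x_s,x_{sK})\le h_{sK}$, so
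$$\sum_iW\big((\sqrt{\bar x_{s,i}})_s\big)\le2\mathcal W+8\sum_sh_{sK}\le C\mathcal W .$$
Since $\|q_2\|_1=1$, it follows that
$$\Sigma\le C\Lambda(1+\mathcal W). \tag{18}$$

For a dyadic interval $I\subseteq\{2,\dots,S\}$, let $U_I=\bigcup_{s\in I}U_s$. Let $y_I$ be the mean of the iterates of $U_I$, and let $A^I$ be the matrix that Lemma 2 assigns to them. Define row $i$ of $A_s$ to be row $i$ of $A^I$, where $I$ is the piece of $i$ containing $s$. For this piece,
$$y_{I,i}\ge\frac1{|I|+1}\sum_{s'\in I}\bar x_{s',i}\ge\frac{q_{s,i}}4 .$$
Therefore $|F_m(x)-A_sx|_{q_s}\le2\sum_{I\ni s}|F_m(x)-A^Ix|_{y_I}$, where the sum runs over all dyadic $I$. Lemma 2 gives
$$\sum_s\ell_s(A_s)\le C\sqrt\Lambda\sum_I|I|\Big(\nu+\frac1\nu\operatorname{avg}_{k,l\in U_I}D_m(x_k,x_l)\Big).$$
At one dyadic level, each index lies in at most two sets $U_I$. Use $D\le4\hat D$ and the definition of $\bar D$ with $\lambda=(|I|+1)K$. Summing over the levels yields
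$$\operatorname{avg}_m\mathbb E\sum_s\ell_s(A_s)\le CS\Lambda^{3/2}(\nu+\bar D/\nu). \tag{19}$$

**Step 3: regret.** Equip matrices with the inner product $\langle X,Y\rangle_s=\sum_{i,j}q_{s,i}q_{s,j}X_{ij}Y_{ij}$ and its norm $\|\cdot\|_s$. Update (9) reads $B^{s+1}=\operatorname{clip}(B^s-\nabla_s)$. Condition on everything before the pair in line 6 is drawn. Then the mean $\bar\nabla_s$ of $\nabla_s$ is a subgradient of $\ell_s$ at $B^s$ for this inner product.

A random variable with values in $[a,a']\subset(0,\infty)$ and mean $\mu$ has variance at most $(a'-\mu)(\mu-a)\le\mu(\sqrt{a'}-\sqrt a)^2$. So the conditional mean of $\|\nabla_s\|_s^2$ is at most
$$\operatorname{avg}_{k,l\in U_s}\sum_j\frac{(x_{k,j}-x_{l,j})^2}{q_{s,j}}\le4h_{sK}.$$

Consider any sequence $Y^{s+1}=\operatorname{clip}(Y^s-X_s)$ with $Y^2=0$. Clipping is a projection in the norm $\|\cdot\|_s$, so
$$2\langle X_s,Y^s-A_s\rangle_s\le\|X_s\|_s^2+\|Y^s-A_s\|_s^2-\|Y^{s+1}-A_s\|_s^2 .$$
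On summing over $s$, entry $(i,j)$ telescopes except when $i$ or $j$ starts a new piece. Such an entry contributes at most $36q_{s,i}q_{s,j}$. Since $\|q_s\|_1\le2$, every realization satisfies
$$\sum_s\langle X_s,Y^s-A_s\rangle_s\le\frac12\sum_s\|X_s\|_s^2+72\Sigma . \tag{20}$$

The comparators $A_s$ depend on the future, which we handle with the auxiliary sequence technique of [14]. Apply (20) once with $X_s=\nabla_s$, which generates $B^s$. Apply it again with $X_s=\bar\nabla_s-\nabla_s$, which generates a sequence $\tilde B^s$.

The sum of the two left sides differs from $\sum_s\langle\bar\nabla_s,B^s-A_s\rangle_s$ by $\sum_s\langle\bar\nabla_s-\nabla_s,B^s-\tilde B^s\rangle_s$. This difference has mean zero, because $q_s$, $B^s$ and $\tilde B^s$ are fixed before the pair is drawn. By convexity,
$$\mathbb E\sum_s\big(\ell_s(B^s)-\ell_s(A_s)\big)\le C\,\mathbb E(\mathcal W+\Sigma).$$
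Combining this with (17)–(19) proves the lemma. ∎

The sampling rates turn this first-moment bound into a variance bound. For $k\in J_s$ with $s\ge2$, put $\hat d_{m,k}=\operatorname{avg}_{l\in J_{s-1}}\hat D_m(x_l,x_k)$.

**Lemma 5.** For every $m$ and $k>K$,
$$\mathbb E\frac{\alpha_{m,k}^2}{\rho_{m,k}}\le C\,\mathbb E\big[\nu^2+\hat d_{m,k}+\nu\alpha_{m,k}\big],\qquad \mathbb E\rho_{m,k}\le C\,\mathbb E\Big[1+\frac{\hat d_{m,k}}\theta+\frac{\alpha_{m,k}+h_k}\nu\Big].$$

*Proof.* Condition on the history up to the definition of the models in epoch $s$. Write $x=x_k$, $h=h_k$, $\alpha=\alpha_{m,k}$, $\rho=\rho_{m,k}$ and $e=F_m(x)-T_m(x)$.

**Step 1: independent probes.** First treat $x$ and $h$ as fixed, and draw the probe set independently. Formula (7) can be rewritten as
$$\psi(x)=\langle e,y'-y\rangle+D_m(y',x)-D_m(y,x). \tag{21}$$
Let $d=\mathbb ED_m(y,x)$ and $d_r=\mathbb ED_m(y^{[r]},x)$, where the expectations are over one probe. By (12),
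$$d\le4\hat d_{m,k},\qquad \sum_rrd_r\le2\hat d_{m,k}/\theta .$$

We have $\|e\|_\infty\le8\min\{1,\sqrt h\}$ and $H^2(x,y)\le h$. Given $y$, the first term in (21) is an average of $r$ independent centered variables bounded by $16$. Their standard deviation $|P_ye|_y$ differs from $\alpha$ by at most $16h$, by Lemma 7.

Call the probe set *good* if the following hold for every $r\in\mathcal R$:

- (i) $\Psi_{m,r}(x)\le10\big(d_r+(\alpha+16h)/\sqrt r\big)$.
- (ii) If $\alpha\ge\max\{32h,\ 320/\sqrt r,\ 320d\sqrt r\}$, then $\Psi_{m,r}(x)\ge\alpha/(16\sqrt r)$.

By (21) and monotonicity, $\mathbb E\psi_+\le d_r+(\alpha+16h)/\sqrt r$. So one probe exceeds the threshold in (i) with probability at most $0.1$.

Under the condition in (ii), we have $|P_ye|_y\ge\alpha/2$. The Berry–Esseen theorem gives
$$\mathbb P\Big(\langle e,y'-y\rangle\ge\frac{\alpha}{8\sqrt r}\Big)\ge0.4-\frac{16}{\alpha\sqrt r}\ge0.35 .$$
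Also $\mathbb P(D_m(y,x)>20d)\le0.05$ and $20d\le\alpha/(16\sqrt r)$. So one probe reaches the threshold in (ii) with probability at least $0.3$.

By Hoeffding's inequality, the set fails to be good with probability at most $2|\mathcal R|e^{-Q/50}$.

**Step 2: dependence on the probes.** Generate all random seeds in advance. For $j\in J_s$, let $\omega_j$ be the probe set that component $m$ would receive just before step $j$.

For $j\le k$, consider a modified run. It agrees with the true run before step $j$, and omits $m$ from the batches of steps $j,\dots,k-1$. Its iterates up to step $k$ are independent of $\omega_j$, since the probes of $m$ affect neither the models in this epoch nor the rates of other components.

If $\omega_j$ is the set in use at step $k$ of the true run, then $m$ was not sampled at steps $j,\dots,k-1$. In that case the two runs have the same $x_k$ and $h_k$. By a union bound over $j$, the set in use is not good with probability at most
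$$2K|\mathcal R|e^{-Q/50}\le N^{-2}\le\nu^2 .$$

**Step 3: conclusion.** We always have $\alpha\le8$ and $1\le\rho\le1+h/\nu+32R$. Hence the event that the set is not good is covered by the stated bounds. For a good set, (i) and $\sqrt r\le1/\nu$ give the bound on $\rho$.

It remains to bound $\alpha^2/\rho$ for a good set. If $\alpha<32h$, then $\alpha^2/\rho\le32\nu\alpha$. If $\alpha<320d$, then $\alpha^2/\rho\le8\alpha\le Cd$.

Otherwise, take the largest $r\in\mathcal R$ with $320d\sqrt r\le\alpha$. Then $\rho\ge\alpha\sqrt r/320$. This is trivial if the right side is below one, and follows from (ii) otherwise. Thus $\alpha^2/\rho\le320\alpha/\sqrt r$. The last quantity equals $320\nu\alpha$ if $r=R$, and is at most $Cd$ by maximality if $r<R$. ∎

We can now combine the estimates.

**Theorem 1.** Under Assumptions 1–3, normalization (5) and conditions (10), Algorithm 1 satisfies
$$\mathbb E\operatorname{Gap}(x_{\rm out})\le C\Lambda^2\theta .$$
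It makes at most $C\Lambda^7(bN+MS)$ oracle calls in expectation.

*Proof.* Lemmas 3 and 4, with $\theta\le\nu^2$ and $1/S\le\nu$, give
$$\bar D\le C\Lambda\nu^2\mathcal B,\qquad \bar\alpha\le C\Lambda^{5/2}\nu\mathcal B .$$
Taking $\lambda=2K$ in the definition of $\bar D$ gives $\frac1{NM}\sum_{k>K}\sum_m\mathbb E\hat d_{m,k}\le2\bar D$. In the first epoch $B_m=0$, so $\alpha_{m,k}^2\le4h_k$ and $\alpha_{m,k}^2/\rho_{m,k}\le4\nu$.

Lemmas 1, 5 and 10 now yield
$$\begin{aligned}\sum_k\mathbb Ev_k&\le\frac{C\eta^2}b\sum_k\operatorname{avg}_m\mathbb E\Big[\frac{\alpha_{m,k}^2}{\rho_{m,k}}+\theta\Big]\\&\le\frac{C\eta^2N}b\big(\nu^2+\bar D+\nu\bar\alpha\big)\le C\Lambda^{5/2}\frac{\eta^2N\nu^2}b\,\mathcal B\le\frac{\mathcal B}2 .\end{aligned}$$
Therefore $\mathcal B\le2\Lambda^2$, and Lemma 3 bounds the gap.

By Lemma 5, the average of $\mathbb E\rho_{m,k}$ over all $m$ and $k$ is at most
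$$C\Big(1+\frac{\bar D}\theta+\frac{\bar\alpha}\nu+\frac{\mathbb E\mathcal W}{S\nu}\Big)\le C\Lambda^{9/2}.$$
So the expected total batch size is at most $C\Lambda^{9/2}bN$. A batch element costs at most $C\Lambda^2$ calls, including its new probes. Lines 4 and 6 cost at most $CM\Lambda^2$ calls per epoch. ∎

**Corollary 1.** Let Assumptions 1–3 hold, and let $\kappa=L/\varepsilon\ge1$ and $1\le b\le M$. With suitable parameters, Algorithm 1 achieves $\mathbb E\operatorname{Gap}(x_{\rm out})\le\varepsilon$ for the original problem using
$$\tilde{\mathcal O}\big(M+(M\kappa)^{2/3}+b\kappa\big)$$
oracle calls in expectation. The number of iterations is $\tilde{\mathcal O}\big(\kappa+(M+(M\kappa)^{2/3})/b\big)$.

*Proof.* Take $\Lambda=C_1\ln(2nM\kappa)$ and $\theta=1/(C_1\Lambda^2\kappa)$, where $C_1$ is a large constant. Let $\nu$ be the smallest number $2^{-j}$, $j\ge0$, that is at least
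$$\min\big\{1,\ \max\{2\sqrt\theta,\ (M\theta^2)^{1/3}\}\big\}.$$
Let $K$ be the smallest power of two with $K\ge M/b$. Let $S\ge2$ be the smallest power of two with
$$N=KS\ge\frac K\nu+\frac\Lambda{c_0\theta}+\frac{\Lambda^3\nu^2}{c_0b\theta^2}.$$
Define $\eta$ and $Q$ by (10). All conditions in (10) hold, and $\Lambda\ge\ln(2nN)$ when $C_1$ is large. By Theorem 1, the expected gap of the original problem is at most $4LC\Lambda^2\theta\le\varepsilon$.

Finally, $MS\le bN$, and
$$\frac M\nu\le M+\Big(\frac M\theta\Big)^{2/3},\qquad \frac{\nu^2}{\theta^2}\le\frac{16}\theta+4\Big(\frac M\theta\Big)^{2/3}.$$
These give both counts. ∎

Thus (3) holds for every $b\le\max\{1,M^{2/3}\kappa^{-1/3}\}$. The result also transfers to other domains.

**Corollary 2.** Let the domain be the convex hull of $n$ points in the unit ball of any norm. Let the components be monotone and $L$-Lipschitz on it, from this norm to its dual, and let $g$ be its indicator. Then the bounds of Corollary 1 hold.

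*Proof.* Let $\Pi$ be the matrix whose columns are the given points. The operators $x\mapsto\Pi^\top F_m(\Pi x)$ satisfy Assumptions 2 and 3. Their gap at $x$ equals the original gap at $\Pi x$. ∎

This covers $\ell_1$-balls and products of two simplices, with logarithmic dependence on the dimension.

### 2.3 Lower bound

As in [9], we reduce from a Gaussian linear system by iterative refinement. The hardness proof in [9] isolates an untouched block of a single matrix. For a sum there may be no such block, since every summand can be queried in different directions.

We use the sign of a determinant instead. Determinant signs appear in other recent oracle lower bounds [15,16]; in particular, [16] links the localization of a normal vector to the stability of such a sign.

**Lemma 6.** Let $d$ exceed a large absolute constant. Let $A_1,\dots,A_M$ be independent standard Gaussian $d\times(d+1)$ matrices, and let $A=M^{-1/2}\sum_mA_m$. Suppose a randomized procedure makes at most $Md/1000$ queries
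$$(m,u,v)\mapsto(A_mu,A_m^\top v)$$
and returns a vector $x$ with $\|x\|_2=1$. Then $\mathbb P(\|Ax\|_2\le d^{-9})<1/2$.

*Proof.* Suppose otherwise, and put $t=d^{-9}$. Append $M$ queries that reveal every $A_mx$, so that the total is at most $Md/500$. Let $\mathcal F$ be generated by the random seed and all answers.

Given $\mathcal F$, each $A_m$ is a known matrix plus a standard Gaussian block on the orthogonal complements of its left and right query spaces. These blocks are independent. This follows by induction, as in [9, Lemma 5.1]: in suitable orthonormal bases, a query reveals at most one row and one column of one block.

Let $\mu=\mathbb E[A\mid\mathcal F]$. Each query removes at most $2d+1$ Gaussian entries, so
$$\mathbb E\|\mu\|_F^2=\mathbb E\|A\|_F^2-\mathbb E\|A-\mu\|_F^2\le\frac{d(2d+1)}{500}.$$
By Markov's inequality, the $\mathcal F$-measurable event
$$\mathcal G=\{\|Ax\|_2\le t,\ \|\mu\|_F^2\le d^2/16\}$$
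has probability at least $0.4$. Let $f(A)$ be the determinant of $A$ with the row $x^\top$ appended. We estimate $\mathbb E[|f(A)|;\mathcal G]$ in two ways.

**From below.** The volume $v=\sqrt{\det AA^\top}$ is distributed as a product of independent variables $\chi_2,\dots,\chi_{d+1}$. We have $\mathbb E\chi_2^{-1}=\sqrt{\pi/2}$, and $\mathbb E\chi_j^{-1}\le(j-2)^{-1/2}$ for $j\ge3$. Hence $v\ge\sqrt{(d-1)!}/20$ with probability at least $0.93$. Also $\mathbb Ev^2=(d+1)!$.

By Lemma 11, the $d$-th singular value satisfies $\sigma_d(A)>2t$ with probability at least $0.99$. On this event and $\mathcal G$, a unit null vector $u$ of $A$ satisfies $|\langle x,u\rangle|\ge1/2$. Since $|f(A)|=v|\langle x,u\rangle|$,
$$\mathbb E[|f(A)|;\mathcal G]\ge\sqrt{(d-1)!}/200 . \tag{22}$$

**From above.** Given $\mathcal F$, the matrix $A-\mu$ is a sum of rank-one matrices with independent centered coefficients. The determinant is affine along every rank-one direction, so $\mathbb E[f(A)\mid\mathcal F]=f(\mu)$. On $\mathcal G$, Hadamard's inequality and the AM–GM inequality give $|f(\mu)|\le(d/16)^{d/2}$.

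Let $A'$ be a conditionally independent copy of $A$, and put
$$A(\tau)=\mu+(A-\mu)\cos\tau+(A'-\mu)\sin\tau,\qquad 0\le\tau\le\pi/2 .$$
Each $A(\tau)$ is unconditionally standard Gaussian, and $A(\tau)x=Ax$.

Suppose that $\mathcal G$ holds and $f(A)f(A')\le0$. Then $f(A(\tau))=0$ for some $\tau$, so $A(\tau)$ has a null vector orthogonal to $x$. Its norm on the plane spanned by these two vectors is at most $t$. Therefore $\sigma_d(A(\tau))\le t$.

The speed of the path is at most $\|A-\mu\|_F+\|A'-\mu\|_F$. This exceeds $t^{-1/3}$ with probability at most $8d^2t^{2/3}$. If it does not, some point of a fixed grid of spacing $t^{4/3}$ has $\sigma_d\le2t$. The grid has at most $2t^{-4/3}$ points, so Lemma 11 gives
$$\mathbb P\big(\mathcal G,\ f(A)f(A')\le0\big)\le8d^2t^{2/3}+8dt^{2/3}\le16d^{-4}.$$

For independent copies $X,X'$ of a square-integrable real variable,
$$\mathbb E|X|=|\mathbb EX|+2\min\{\mathbb EX_+,\mathbb EX_-\}\le|\mathbb EX|+2\sqrt{\mathbb EX^2\,\mathbb P(XX'\le0)} .$$
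Apply this conditionally on $\mathcal F$, and then use the Cauchy–Schwarz inequality:
$$\mathbb E[|f(A)|;\mathcal G]\le(d/16)^{d/2}+8d^{-2}\sqrt{(d+1)!}=o\big(\sqrt{(d-1)!}\big).$$
This contradicts (22). ∎

**Theorem 2.** Let $\kappa=L/\varepsilon>12$ and $n\ge\kappa^{2/3}$, and let $g$ be the indicator of $\mathcal X$. Suppose that, on every instance satisfying Assumptions 2 and 3, a randomized method achieves expected gap at most $\varepsilon$ with at most $\mathsf N$ calls in expectation. Then, for an absolute constant $c>0$,
$$\mathsf N\ge c\Big(M+\frac{(M\kappa)^{2/3}}{\ln^{4/3}(M\kappa)}\Big).$$

*Proof.* Stop the method if it tries to exceed $12\mathsf N$ calls. By Markov's inequality, it still returns a point with gap at most $6\varepsilon$ with probability at least $3/4$.

**The term $M$.** Let one uniformly chosen component be the constant $-ML\delta_i$, with $i$ uniform in $\{1,2\}$, and let the others vanish. Then $\operatorname{Gap}(z)=L(1-z_i)$, so a successful output determines $i$. The success probability is at most $1/2+12\mathsf N/M$. Hence $\mathsf N\ge M/48$.

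**The second term.** Put
$$d=\Big\lfloor\Big(\frac{\kappa}{1440\sqrt{M\ln(M\kappa)}}\Big)^{2/3}\Big\rfloor,\qquad L_0=3\sqrt{\ln(M\kappa)} .$$
If $d$ is bounded by an absolute constant, the first bound already proves the theorem. Otherwise take the matrices of Lemma 6. Let $\tilde A_m$ and $\tilde A$ consist of the first $d$ columns of $A_m$ and $A$.

By Gaussian tail bounds and Lemma 11, the following hold together with probability at least $0.85$:

- All entries of all $A_m$ are at most $L_0$ in absolute value.
- The last column of $A$ has Euclidean norm at most $d$.
- $\sigma_d(\tilde A)\ge0.1/\sqrt d$.

Work on this event. Given a nonzero $r\in\mathbb R^d$, put $\tilde r=r/(20d\|r\|_2)$. On the unit $\ell_1$-ball of $\mathbb R^{2d}$ define
$$F_m(u,v)=\frac L{L_0}\big(\tilde A_m^\top v,\ \tilde r/\sqrt M-\tilde A_mu\big).$$
These operators are monotone and $L$-Lipschitz, and one call costs one query. Since $4d\le n$, the map from Corollary 2 turns them into an instance on $\mathcal X$.

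Their average $F$ vanishes at $z^*=(\tilde A^{-1}\tilde r,0)$, and $\|z^*\|_1\le1/2$. Its linear part is skew-symmetric, so
$$\operatorname{Gap}(z)=\max_{\|z'\|_1\le1}\langle F(z),z^*-z'\rangle\ge\tfrac12\|F(z)\|_\infty .$$
A successful output $z=(u,v)$ therefore satisfies
$$\|\tilde Au-\tilde r\|_2\le\frac{12L_0\sqrt{dM}}\kappa\le\frac1{40d}=\frac{\|\tilde r\|_2}2 .$$
After rescaling, one run solves $\tilde Au=r$ to relative residual $1/2$ with probability at least $3/4$.

Start from $x=(0,\dots,0,1)\in\mathbb R^{d+1}$. Repeatedly apply this procedure to $r=Ax$, and subtract its solution from the first $d$ coordinates of $x$. Check each attempt with $M$ queries, and discard it unless the residual is halved.

After $\lceil100\ln d\rceil$ attempts, $\|Ax\|_2\le d^{-9}$ with probability at least $0.9$. Since $\|x\|_2\ge1$, normalizing $x$ preserves this bound. The overall success probability exceeds $1/2$, so Lemma 6 forces
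$$M+\lceil100\ln d\rceil(12\mathsf N+M)>Md/1000 .$$
Together with $M\le48\mathsf N$, this gives $\mathsf N\ge cMd/\ln d$, as required. ∎

By Corollary 1 and Theorem 2, the oracle complexity of (1)+(2) with monotone $L$-Lipschitz components is
$$\tilde\Theta\big(M+(ML/\varepsilon)^{2/3}\big)$$
whenever $L/\varepsilon>12$, $M\ge\sqrt{L/\varepsilon}$ and $n\ge(L/\varepsilon)^{2/3}$.

## A Basic facts

**Lemma 7.** For $x,y\in\mathcal X$ and $a\in\mathbb R^n$, writing $H=H(x,y)$,
$$H^2\le\min\{2,V(x,y)\},\qquad \|x-y\|_1\le2H,\qquad |a|_y\le|a|_x+\|a\|_\infty H,$$
$$|\langle a,x-y\rangle|\le(|a|_x+|a|_y)H,\qquad \langle a,x\rangle\le V(x,y)+\ln\langle y,e^a\rangle .$$

*Proof.* The first inequality is the standard comparison of the Hellinger distance with relative entropy. The last is the Gibbs variational inequality. The others follow from the triangle and Cauchy–Schwarz inequalities, using $x-y=(\sqrt x+\sqrt y)(\sqrt x-\sqrt y)$. ∎

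**Lemma 8** (compare [3, Lemma 3.2]). If all $z_l$ have positive coordinates, then so does $x^+=\operatorname{prox}_k(a)$. For every $u\in\operatorname{dom}g$,
$$\langle a,x^+-u\rangle+\eta g(x^+)-\eta g(u)\le\sum_l\gamma_{kl}\big(V(u,z_l)-V(x^+,z_l)\big)-V(u,x^+).$$

*Proof.* Suppose a coordinate of $x^+$ vanishes, and move towards a positive point of $\operatorname{dom}g$. The entropy term decreases with infinite slope, while $g$ increases at most linearly. This contradicts minimality. The inequality is the first-order optimality condition combined with the three point identity. ∎

**Lemma 9.** If $N\ge2$ is a power of two, then
$$W(a_0,\dots,a_N)\le C\ln N\sum_{0\le l<k\le N}\frac{(a_k-a_l)^2}{(k-l)^2}.$$

*Proof.* Since $W(a_0,\dots,a_N)\le2W(a_1,\dots,a_N)+2(a_1-a_0)^2$, we may omit $a_0$. Write the sequence as a constant plus $\sum_Ic_I\chi_I$. Here $I$ runs over dyadic intervals, and $\chi_I$ is the Haar function equal to $\pm1$ on the two halves of $I$.

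By Jensen's inequality, $c_I^2$ is at most the sum of $(a_k-a_l)^2/(k-l)^2$ over $l$ in the first half and $k$ in the second. Each pair occurs for exactly one $I$.

Let $f_j$ be the part of the expansion with $|I|=2^j$. An increasing sequence of indices enters and leaves each half at most once, so $W(f_j)\le8\sum_{|I|=2^j}c_I^2$. Since $\sqrt W$ is a seminorm, the Cauchy–Schwarz inequality over the $\log_2N$ levels finishes the proof. ∎

**Lemma 10** (standard Poisson identities). For each $m$, independently take a $\operatorname{Poisson}(\lambda_m)$ number of independent copies of a bounded variable $X_m$. Let $(a_j)$ list all the copies. Then
$$\mathbb E\sum_ja_j=\sum_m\lambda_m\mathbb EX_m,\qquad \operatorname{Var}\sum_ja_j=\mathbb E\sum_ja_j^2,\qquad \mathbb E\prod_j(1+a_j)=\exp\Big(\mathbb E\sum_ja_j\Big).$$

**Lemma 11** (quoted tail bounds). Let $Z$ be a sum of $r$ independent, identically distributed centered variables, bounded by $a$ in absolute value and with variance $\sigma^2>0$.

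- (Bernstein.) For $t>0$, we have $\mathbb P(Z>\sigma\sqrt{2rt}+2at/3)\le e^{-t}$.
- (Berry–Esseen [17].) The distribution function of $Z/(\sigma\sqrt r)$ is within $a/(2\sigma\sqrt r)$ of the standard normal one.

Let $A$ be a standard Gaussian matrix with $d\ge2$ rows, and let $t>0$. By [18, Proposition A.3], $\mathbb P(\sigma_d(A)\le t)\le1.1\sqrt d\,t$ if $A$ has $d$ columns, and $\mathbb P(\sigma_d(A)\le t)\le dt^2$ if it has $d+1$ columns.
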